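# Fixed lists of permutations for the maximum acyclic subgraph problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum acyclic subgraph of a weighted directed graph on $n$ vertices can be approximated by trying every permutation in a list that is fixed before the graph is seen. We study how the guarantee depends on the length of the list. Our main result is that, for every fixed $1/2<r\le 1$, the shortest list guaranteeing a fraction $r$ of the optimum has $(n!)^{2r-1+o(1)}$ members. We also determine, up to a constant factor, the best advantage over $1/2$ for every length between $n^4$ and $n!$. For length $n^c$, with $c\ge4$ fixed, it is $\Theta(\sqrt{\ln n}/n^{5/6})$. On unweighted graphs of fixed maximum degree $d$, lists of length $n^{o(n)}$ guarantee only $1/2+O(1/\sqrt d)$, which matches a known algorithm with at most $4^n$ possible outputs.

*Keywords:* Analysis of algorithms; Combinatorial problems; Permutations

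## 1. Introduction

Let $G=(V,A)$ be a directed graph with $V=\{1,\dots,n\}$ and positive arc weights $w_{ij}$. A permutation $\sigma$ of $V$ induces the acyclic arc set $A_\sigma=\{(i,j)\in A\mid \sigma(i)<\sigma(j)\}$, and the *maximum acyclic subgraph problem* asks for a permutation maximizing the weight $w(A_\sigma)$. The problem is NP-hard [12]. The better of a permutation and its reverse is a $1/2$ approximation, and under the Unique Games Conjecture it is NP-hard to guarantee any larger constant [9]. Charikar, Makarychev and Makarychev [4] obtained the ratio $1/2+\Omega(1/\ln n)$. For unweighted graphs of maximum degree $d$, Berger and Shor [3] and Hassin and Rubinstein [10] obtained $1/2+\Omega(1/\sqrt d)$.

The $1/2$ approximation compares two candidates that do not depend on the input. Hassin and Rubinstein [10, Section 5] state, without proof, that polynomially many such candidates cannot improve this constant. We ask how many are needed. Call a set $F$ of permutations a *list*. Let $\rho(F)$ be the largest $r$ such that, for every weighted graph on $V$, some member of $F$ induces at least $r$ times the optimal weight. Let $\rho(n,N)$ be the maximum of $\rho(F)$ over lists of at most $N$ permutations. The possible outputs of an algorithm form a list, so an upper bound on $\rho(n,2^s)$ applies to every algorithm whose answer is determined by $s$ bits, whatever its running time.

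A union bound over the orientations of a matching shows that a fixed ratio above $1/2$ requires $2^{\Omega(n)}$ permutations. We know of no stronger bound in the literature. Spencer [15] studied lists in which every ordering of every small set of vertices occurs. Yuster [19] showed that $O(\log n)$ permutations, with a small enough constant, cannot cover much more than half of every copy of a fixed acyclic graph of large average degree. If the instances are restricted to unweighted transitive tournaments, our question becomes the rate-distortion problem for the Kendall distance [8,18], and $2^{O(n)}$ permutations then suffice for any fixed ratio below 1. Fixed families of candidates have also been studied for submodular maximization [5]. Our bad examples have arcs at many scales, an idea used in [4,9] against cuts and against orderings with few blocks.

Our main result (Sections 3 and 4) is that, uniformly for $2\le N\le n!$,

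$$\rho(n,N)=\frac12+\frac{\ln N}{2n\ln n}+O\!\left(\frac{\ln\ln n}{\ln n}\right).$$

Thus no list of length $2^{O(n)}$ improves the constant $1/2$, and the shortest list with ratio $3/4$ has length $(n!)^{1/2+o(1)}$. Section 5 extends the upper bound, with an additional term $O(1/\sqrt d)$, to unweighted graphs of maximum degree $d$. For short lists the error term above hides the answer. In Sections 6 and 7 we show that, for large $n$ and $n^4\le N\le n!$,

$$\rho(n,N)=\frac12+\Theta(\varphi(\ln N)),\qquad \varphi(\lambda)=\frac{\sqrt\lambda}{n^{5/6}}+\frac{\lambda}{n\ln(2+\lambda/n^{1/3})}. \tag{1}$$

The upper bound in (1) holds for all $2\le N\le n!$. None of these results uses a complexity assumption.

## 2. Lists and gains

Throughout, $n$ exceeds a suitable absolute constant, all implied constants are absolute, and $L=\ln N$. Graphs have at least one arc and no loops.

Deleting the arcs outside an optimal solution preserves the optimum and does not increase any $w(A_\sigma)$. Hence only acyclic graphs matter in the definition of $\rho(F)$. For such a graph, define the *gain* of $\sigma$ by

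$$X_G(\sigma)=\frac1{w(A)}\sum_{(i,j)\in A}w_{ij}\operatorname{sgn}(\sigma(j)-\sigma(i)).$$

The ratio attained by $\sigma$ is $(1+X_G(\sigma))/2$. If each vertex $i$ is renamed $\tau(i)$, the gain of $\sigma$ becomes $X_G(\sigma\circ\tau)$. Taking $\tau$ uniformly at random, we get for every acyclic $G$

$$2\rho(F)-1\le \mathbb E_\tau\max_{\sigma\in F}X_G(\sigma\circ\tau). \tag{2}$$

When all arcs $(i,j)$ satisfy $i<j$, we call $j-i$ the *length* of the arc.

We will use two facts about a family of events of VC-dimension at most $v$ in a finite probability space.

* *Sampling* [17, Theorem 8.3.23]. In $M$ independent trials, the largest absolute difference between the frequency and the probability of an event of the family has expectation $O(\sqrt{v/M})$.
* *Nets* [11]. For $0<\delta<1/2$, some set of $O((v/\delta)\ln(v/\delta))$ points meets every event of the family that has probability at least $\delta$.

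## 3. A constructive list

Let $p=\lceil\log_2n\rceil$ and $0\le q\le p$. For each labeling $g:V\to\{0,\dots,2^q-1\}$, take the two permutations that sort the vertices by label, one breaking ties by increasing index and the other by decreasing index. These form a list $F_q$ of length at most $2^{qn+1}$. The average gain of the two permutations belonging to $g$ is

$$\frac1{w(A)}\sum_{(i,j)\in A}w_{ij}\operatorname{sgn}(g(j)-g(i)). \tag{3}$$

The following algorithm produces a good labeling of an acyclic graph when $q\ge1$. As in Valiant's depth reduction [16], it keeps some binary digits of the ranks. Random shifts are added so that the arcs not served by these digits cause no loss on average.

**Algorithm 1.**

1. Assign distinct ranks $x_i\in\{0,\dots,n-1\}$ that increase along every arc. Write them in binary, with positions $0$ (lowest) to $p-1$.
2. Choose $k\in\{1,\dots,p\}$ uniformly and set $b=\min\{k,q\}$. Let $y_i$ be the number formed by the digits of $x_i$ in positions $k-1,\dots,k-b$. Let $z_i$ be the number formed by its $q-b$ highest digits, with $z_i=0$ if $b=q$.
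3. Group together the vertices whose ranks agree in all positions $\ge k$. For each group, choose an independent uniform $s\in\{0,\dots,2^b-1\}$ and give its vertices the labels $g(i)=2^bz_i+((y_i+s)\bmod 2^b)$.

**Theorem 2.** *We have $2\rho(F_q)-1\ge(q-4)/p$. Consequently, for $2\le N\le n!$,*

$$2\rho(n,N)-1\ge\frac{L}{n\ln n}-\frac7{\log_2n}.$$

**Proof.** For $q=0$ the expression (3) is zero, so assume $q\ge1$. Step 2 reads the positions $J_k=\{k-1,\dots,k-q\}$ modulo $p$. Those used for $z_i$ are all at least $k$. Fix an arc $(i,j)$, and let $t$ be the highest position in which $x_i$ and $x_j$ differ. We compute the expectation of $\operatorname{sgn}(g(j)-g(i))$ given $k$.

Suppose that $t\notin J_k$. If $t<k$, the two labels are equal. If $t\ge k$, then $z_i=z_j$ and the two vertices receive independent shifts. In both cases the expectation is 0.

Suppose that $t\in J_k$. If $t\ge k$, then $z_i<z_j$ and the sign is 1. If $t<k$, the vertices lie in one group, $z_i=z_j$, and $0<y_j-y_i<2^{t+1-(k-b)}$. The shift reverses their order with probability $(y_j-y_i)/2^b<2^{t+1-k}$. The expectation is therefore at least $1-2^{t+2-k}$.

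Exactly $q$ values of $k$ have $t\in J_k$, and $\sum_{k>t}2^{t+2-k}\le4$. So every arc has expected sign at least $(q-4)/p$, and (3) is at least this large for some labeling.

For the second claim take $q=\lfloor(\log_2N-1)/n\rfloor$. Then $|F_q|\le N$ and $q-4\ge x-6$, where $x=(\log_2N)/n\le\log_2n$. Finally, $x/p\ge x/\log_2n-1/p$. □

## 4. A bad example

We now show that no list is substantially better than $F_q$. The renamings of a single graph suffice.

**Example 3.** The *harmonic graph* $H$ has an arc $(i,j)$ of weight $1/(j-i)$ for all $i<j$. Its total weight is $W_H=n(\sum_{\ell=1}^n1/\ell-1)\ge n(\ln n-1)$.

These weights satisfy an exact identity. It is a limiting form of the classical symmetrization formula for Hall–Littlewood polynomials [13, Chapter III, (1.4)], and we include the short proof. Write $s_{ij}(\sigma)=\operatorname{sgn}(\sigma(j)-\sigma(i))$.

**Lemma 4.** *For a uniformly random permutation $\sigma$ and every real $c$,*

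$$\mathbb E\prod_{i<j}\left(1+\frac{c\,s_{ij}(\sigma)}{j-i}\right)=1.$$

**Proof.** Assume $c\ne0$. For $i\in S\subseteq V$, let $a_i(S)=\prod_{j\in S\setminus\{i\}}(1+c/(j-i))$. Expansion into partial fractions gives

$$\prod_{j\in S}\left(1+\frac c{j-z}\right)=1+\sum_{i\in S}\frac{c\,a_i(S)}{i-z}.$$

Comparing the coefficients of $1/z$ at infinity, we get $\sum_{i\in S}a_i(S)=|S|$.

The product in the lemma equals the product of $1+c/(j-i)$ over all ordered pairs $(i,j)$ in which $i$ is placed before $j$. Let $Z(S)$ be the sum of the analogous products over all orderings of $S$. Grouping the orderings by their first vertex gives $Z(S)=\sum_{i\in S}a_i(S)Z(S\setminus\{i\})$. By induction, $Z(S)=|S|!$. □

**Theorem 5.** *For every list $F$ of length $N$, there is a renaming of $H$ on which each member of $F$ has gain at most*

$$\frac{L}{n\ln n}+O\!\left(\frac{\ln\ln n}{\ln n}\right).$$

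**Proof.** Set $c=1-1/\ln n$, and consider a factor $1+x$ in Lemma 4. If $j-i\ge2$, then $|x|\le1/2$ and $\ln(1+x)\ge x-x^2$. The sum of $x^2$ over these factors is at most $n$. If $j-i=1$, then

$$\ln(1+x)\ge\ln(1-c)\ge x-1-\ln\ln n.$$

The sum of $x$ over all factors is $cW_HX_H(\sigma)$. Lemma 4 therefore yields

$$\mathbb E\exp(cW_HX_H(\sigma))\le\exp(2n+n\ln\ln n).$$

For fixed $\sigma$ and uniform $\tau$, the permutation $\sigma\circ\tau$ is uniform. By Jensen's inequality,

$$cW_H\,\mathbb E_\tau\max_{\sigma\in F}X_H(\sigma\circ\tau)\le\ln\sum_{\sigma\in F}\mathbb E_\tau\, e^{cW_HX_H(\sigma\circ\tau)}\le L+2n+n\ln\ln n.$$

The theorem follows, since $cW_H\ge c^2n\ln n$ and $L\le n\ln n$. □

Theorems 2 and 5, together with the fact that the list of all permutations has ratio 1, give our main result.

**Corollary 6.** *Uniformly for $2\le N\le n!$, we have $\rho(n,N)=1/2+L/(2n\ln n)+O(\ln\ln n/\ln n)$. For fixed $1/2<r\le1$, the shortest list with $\rho(F)\ge r$ has length $(n!)^{2r-1+o(1)}$.*

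## 5. Bounded degrees

The harmonic graph is dense and weighted, but a small sample of its arcs is almost as bad. Similar random graphs are used in [1] for their depth-robustness.

**Theorem 7.** *For every list $F$ of length $N$ and every integer $d\ge1$, there is an unweighted acyclic graph on $V$, with no parallel arcs and with maximum degree at most $d$, on which each member of $F$ has gain at most*

$$\frac{L}{n\ln n}+O\!\left(\frac1{\sqrt d}+\frac{\ln\ln n}{\ln n}\right).$$

**Proof.** We may assume that $d$ exceeds a large constant, since otherwise the bound is trivial. We may also assume that $d\le\ln^2n$, since a larger $d$ can be replaced by $\lfloor\ln^2n\rfloor$. Name the vertices so that Theorem 5 holds for $H$ itself. Draw $M=\lfloor dn/8\rfloor$ arcs of $H$ independently, with probabilities proportional to their weights.

The sets $A_\sigma$ have VC-dimension less than $n$. Indeed, any $n$ arcs of $H$ contain a cycle of the underlying undirected graph, and no permutation orients it cyclically. Let $\Delta$ be the largest absolute difference, over all permutations, between the gain on the sample and the gain on $H$. The sampling bound gives $\mathbb E\Delta=O(1/\sqrt d)$.

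Call a draw *bad* if its arc is also obtained in another draw, or if one of its ends is an end of at least $d$ other draws. There are at most $n$ arcs of length $\ell$, each with probability at most $2/(\ell n\ln n)$. So the first event has probability at most

$$\frac2{\ln n}\sum_{\ell\ge1}\frac1\ell\min\left\{1,\frac d\ell\right\}=O\!\left(\frac{\ln\ln n}{\ln n}\right).$$

A given vertex is an end of a given draw with probability at most $4/n$. The number of other draws at that vertex is thus binomial with mean at most $d/2$. By Chebyshev's inequality, the second event has probability at most $4/d$.

Let $\beta$ be the fraction of bad draws. Some sample has $\Delta+2\beta=O(1/\sqrt d+\ln\ln n/\ln n)$, and in particular $\beta<1$. Delete its bad draws. The remaining graph has no parallel arcs and has maximum degree at most $d$. Each gain is an average of numbers $\pm1$, so the deletion changes it by at most $2\beta$. □

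**Remark 8.** Algorithm 2 of [10] splits $V$ into two sets, one of which is finally placed before the other. It scans each set in index order and sends each vertex to the first or last free position of that set. Its output is determined by two bits per vertex. By [10, Theorem 3], a list of length at most $4^n$ therefore has ratio $1/2+\Omega(1/\sqrt d)$ on unweighted graphs of maximum degree $d$. Theorem 7 shows that, for fixed $d$ and $n\to\infty$, no algorithm with $n^{o(n)}$ possible outputs improves the order of this advantage.

## 6. Randomization

We turn to shorter lists. We first show that, on every acyclic graph, a random permutation has a good gain with probability that is not too small. A net then serves all graphs at once.

A point $u\in[0,1]^n$ with distinct coordinates orders the vertices, and we write $X_G(u)$ for the resulting gain. A uniform point gives a uniform permutation. Let $h$ be the odd function of period 1 with $h(x)=1-2x$ for $0<x<1$. For $x,y\in(0,1)$,

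$$\operatorname{sgn}(y-x)=2(y-x)+h(y-x),\qquad h(x)=\sum_{k\ge1}\frac{2\sin2\pi kx}{\pi k}. \tag{4}$$

The partial sums of this series are uniformly bounded.

**Lemma 9.** *For every acyclic $G$ and $1\le\lambda\le n$, there is a probability density $f$ on $[0,1]^n$ with $\int f^2\le e^\lambda$ and $\int fX_G=\Omega(\varphi(\lambda))$.*

**Proof.** Assume that $w(A)=1$ and that $i<j$ for every arc $(i,j)$. Let $w[\alpha,\beta]$ be the weight of the arcs whose lengths lie in $[\alpha,\beta]$. For each integer $1\le D\le n$ we construct three densities with $\int f^2\le e^\lambda$.

*Long arcs.* Let $\eta=\sqrt{\lambda/n}$ and $f(u)=\prod_i(1+(\eta i/n)(2u_i-1))$. Then $\int f^2\le(1+\eta^2)^n\le e^\lambda$. Direct integration shows that $\operatorname{sgn}(u_j-u_i)$ has expectation $\eta(j-i)/(3n)$. Hence

$$\int fX_G\ge\frac{D\sqrt\lambda}{3n^{3/2}}\,w[D,n]. \tag{5}$$

*Arcs of one scale.* Cut $V$ into intervals after every vertex in one residue class modulo $4D$. A random residue leaves an arc of length at most $2D$ uncut with probability at least $1/2$. Fix a residue that leaves at least half of $w[D,2D]$ uncut. For each interval $I$ choose an independent uniform $\theta_I\in[0,1]$. Given these values, let the $u_i$ be independent, with densities

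$$1+\eta\cos2\pi\left(u_i-\theta_I-\frac i{16D}\right),\qquad i\in I,$$

where again $\eta=\sqrt{\lambda/n}$. By convexity, the resulting mixture has $\int f^2\le(1+\eta^2/2)^n\le e^\lambda$.

The ends of a cut arc have independent uniform coordinates, so the arc contributes 0. For an uncut arc $(i,j)$, put $\delta=(j-i)/(16D)\in(0,1/4)$. The joint density of $u_i,u_j$ is $1+\frac12\eta^2\cos2\pi(u_j-u_i-\delta)$, and the expected sign is $\eta^2\sin(2\pi\delta)/(2\pi)$. This is positive, and it is $\Omega(\eta^2)$ when $j-i\ge D$. Hence

$$\int fX_G\ge\Omega(\lambda/n)\,w[D,2D]. \tag{6}$$

*Short arcs.* Cut $V$ in the same way modulo $2D$, leaving at least half of $w[1,D]$ uncut. There are at most $3n/D$ intervals. For an interval $I$ let

$$Q_I=\sum w_{ij}h(u_j-u_i),\qquad v_I=\sum w_{ij}^2,$$

where both sums are over the arcs inside $I$. We bound $\mathbb E|Q_I|$ under the uniform distribution by the fourth moment method [2].

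A product of terms $h(u_j-u_i)$ has mean zero if some vertex occurs in it exactly once. Thus $\mathbb EQ_I=0$ and $\mathbb EQ_I^2=v_I/3$. Ignoring directions, the quadruples of edges that contribute to $\mathbb EQ_I^4$ are of three kinds: two doubled edges (possibly equal), a cycle of length four, and a triangle with one side doubled. Let $S$ be the symmetric matrix of the weights inside $I$. Up to constant factors, the three contributions are at most

$$v_I^2,\qquad \operatorname{tr}S^4,\qquad \sum_{i,j}(S_{ij})^2(S^2)_{ij}.$$

Each of these is at most $(\operatorname{tr}S^2)^2=4v_I^2$. By Hölder's inequality,

$$\mathbb E|Q_I|\ge\frac{(\mathbb EQ_I^2)^{3/2}}{(\mathbb EQ_I^4)^{1/2}}=\Omega(\sqrt{v_I})$$

whenever $v_I>0$. Since $I$ contains at most $2D^2$ arcs, $\sqrt{v_I}$ is at least $1/(2D)$ times their total weight.

Now take $\eta=\min\{1,\sqrt{\lambda D/(3n)}\}$ and $f=\prod_I(1+\eta\operatorname{sgn}Q_I)$. Each factor is a density, because $Q_I$ changes sign under $u\mapsto1-u$. Also $\int f^2\le(1+\eta^2)^{3n/D}\le e^\lambda$. Each factor is invariant under a common shift of its coordinates modulo 1, so every $u_i$ is uniform under $f$. Cut arcs therefore contribute 0, and by (4) the arcs inside $I$ contribute $\eta\,\mathbb E|Q_I|$. Hence

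$$\int fX_G\ge\Omega\!\left(\min\left\{\frac1D,\sqrt{\frac\lambda{nD}}\right\}\right)w[1,D]. \tag{7}$$

It remains to choose among these densities. Let $T=\lambda/n^{1/3}$, so that $\varphi(\lambda)=n^{-2/3}(\sqrt T+T/\ln(2+T))$.

If $T\le1$, take $D=\lceil n^{2/3}\rceil$. The coefficients in (5) and (7) are both $\Omega(\sqrt\lambda/n^{5/6})=\Omega(\varphi(\lambda))$, and one of $w[1,D]$ and $w[D,n]$ is at least $1/2$.

If $T>1$, use (7) with $D_0=\lceil n/\lambda\rceil$ and (5) with $D_1=\lceil\sqrt{\lambda n}\rceil$. Both coefficients are $\Omega(\lambda/n)$. Since $D_1/D_0\le2T^{3/2}$, the lengths between $D_0$ and $D_1$ are covered by $O(\ln(2+T))$ ranges $[D,2D]$, to which (6) applies. One of these ranges, or one of the two outer ranges, has weight $\Omega(1/\ln(2+T))$. Its density has expected gain $\Omega(\lambda/(n\ln(2+T)))=\Omega(\varphi(\lambda))$. □

**Theorem 10.** *For $n^4\le N\le n!$, we have $\rho(n,N)\ge1/2+\Omega(\varphi(L))$.*

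**Proof.** If $L>20n$, then $\varphi(L)=\Theta(L/(n\ln n))$ and Theorem 2 applies. Otherwise set $\lambda=L/20\in[1,n]$. Let $\varepsilon=\Theta(\varphi(\lambda))$ be the lower bound of Lemma 9. It does not depend on $G$, and $\varepsilon=\Omega(\varphi(L))=\Omega(n^{-5/6})$.

For an acyclic $G$, let $P_G$ be the probability that a uniform permutation has gain at least $\varepsilon/2$. Since $X_G\le1$, the Cauchy–Schwarz inequality gives

$$\varepsilon\le\int fX_G\le\frac\varepsilon2+\sqrt{e^\lambda P_G}.$$

Thus $P_G\ge\varepsilon^2e^{-\lambda}/4=\Omega(n^{-5/3}N^{-1/20})$.

The events $\{\sigma\mid X_G(\sigma)\ge\varepsilon/2\}$ are given by linear inequalities in the $\binom n2$ signs $s_{ij}(\sigma)$. Their VC-dimension is therefore at most $n^2$. By the net theorem, all of them are met by one list of length

$$O(n^{11/3}N^{1/20}L)=O(N^{29/30}L),$$

which is at most $N$ for large $n$. □

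**Remark 11.** Some lower limit on $N$ is necessary, because $\rho(n,N)=1/2$ for $2\le N\le n/4$. To see this, suppose that $\rho(F)>1/2$. By the minimax theorem, for each permutation $\tau$ there is $y\in\mathbb R^F$ such that $\sum_{\sigma\in F}y_\sigma s_{ij}(\sigma)>0$ whenever $\tau(i)<\tau(j)$. So $\binom n2$ hyperplanes divide $\mathbb R^F$ into at least $n!>n^{n/2}$ cells. They form at most $n^{2|F|}$ cells, and hence $|F|>n/4$. For $n/4<N<n^4$ we do not determine the order of the advantage, although the upper bound of the next section applies.

## 7. A bad example for short lists

On the harmonic graph, the gain of a random permutation fluctuates too much to give the upper bound in (1). The fluctuations come from the heavy short arcs and from the imbalance between entering and leaving weight at the vertices. We reduce the first by replacing vertices with blocks. We reduce the second by omitting long arcs and tapering the weights toward the ends.

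**Example 12.** Given $2\le N\le n!$, set

$$T=L/n^{1/3},\qquad m=\lfloor n^{1/3}\rfloor,\qquad D=\lfloor n/m\rfloor,\qquad R=\min\{\lceil\sqrt T\rceil,\lfloor m/4\rfloor\}.$$

For integers $a$ let $\psi_a=\max\{0,\min\{a,m-a\}\}/m$. Define an antisymmetric $m\times m$ matrix by $B_{ab}=\psi_a\psi_b/(b-a)$ if $1\le|b-a|\le R$, and $B_{ab}=0$ otherwise. The graph $G$ has $m$ blocks of $D$ vertices, and any remaining vertices are isolated. Whenever $B_{ab}>0$, there is an arc of weight $B_{ab}$ from each vertex of block $a$ to each vertex of block $b$. The graph is acyclic.

Put $\kappa=\sum_{\ell\le R}1/\ell$. Since $T\le n^{2/3}\ln n$, we have $\kappa=\Theta(\ln(2+T))$. Let $W=\sum_{a<b}B_{ab}$, let $\mathbf 1$ be the all-ones vector, and let $\|B\|$ be the operator norm. Then

$$W=\Omega(m\kappa),\qquad\sum_a|B_{ab}|\le\kappa,\qquad\|B\mathbf 1\|_2\le\frac R{\sqrt m},\qquad\|B\|=O(1). \tag{8}$$

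The first bound comes from the rows $m/4\le a\le m/2$, and the second from $\psi_a\le1/2$. For the third, row $a$ sums to $\psi_a\sum_{\ell\le R}(\psi_{a+\ell}-\psi_{a-\ell})/\ell$, which has absolute value at most $R/m$. For the fourth, omit the factors $\psi_a,\psi_b$. What remains is a Toeplitz matrix of norm at most $\sup_\theta|2\sum_{\ell\le R}\sin(\ell\theta)/\ell|=O(1)$.

We first bound the expected gain when the coordinates are independent. For probability densities on $[0,1]$, write

$$K(g)=\int g\ln g,\qquad s(g,g')=\iint\operatorname{sgn}(y-x)\,g(x)g'(y)\,dx\,dy.$$

We use standard properties of relative entropy [6]. These include Pinsker's inequality, by which two distributions at relative entropy $K$ are at $L^1$-distance at most $\sqrt{2K}$. We also use the first Lebedev–Milin inequality [7, Chapter 5]: for a polynomial $P(z)=\sum_{k\ge1}\alpha_kz^k$,

$$\ln\int_0^1\exp\left(2\operatorname{Re}P(e^{2\pi\mathrm ix})\right)dx\le\sum_kk|\alpha_k|^2. \tag{9}$$

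**Lemma 13.** *Let $g_1,\dots,g_m$ be densities with $K=\sum_aK(g_a)<\infty$. Then*

$$\sum_{a<b}B_{ab}\,s(g_a,g_b)\le\|B\mathbf 1\|_2\sqrt{2K}+\frac{\|B\|}\pi K.$$

**Proof.** Split the sign function as in (4). Let $\mu_a=\int(2x-1)g_a(x)\,dx$. By Pinsker's inequality, $\mu_a^2\le2K(g_a)$. The linear part of (4) contributes

$$\sum_{a<b}B_{ab}(\mu_b-\mu_a)=-\sum_a(B\mathbf 1)_a\mu_a\le\|B\mathbf 1\|_2\sqrt{2K}.$$

Let $z_{ak}=\int e^{2\pi\mathrm ikx}g_a(x)\,dx$. The periodic part contributes

$$\sum_{k\ge1}\frac1{\pi k}\operatorname{Im}\sum_{a,b}B_{ab}\overline{z_{ak}}\,z_{bk}\le\frac{\|B\|}\pi\sum_a\sum_{k\ge1}\frac{|z_{ak}|^2}k.$$

Nonnegativity of relative entropy gives $K(g_a)\ge\int g_a\xi-\ln\int e^\xi$ for every bounded function $\xi$. Take $\xi(x)=2\operatorname{Re}\sum_{k\le J}\overline{z_{ak}}\,e^{2\pi\mathrm ikx}/k$. By (9), $K(g_a)\ge\sum_{k\le J}|z_{ak}|^2/k$. Letting $J\to\infty$ completes the proof. □

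The best member of a list need not behave like a point with independent coordinates. We reduce to that case by conditioning on part of the coordinates, following the correlation rounding method of Raghavendra and Tan [14].

**Theorem 14.** *For $2\le N\le n!$, we have $\rho(n,N)\le1/2+O(\varphi(L))$.*

**Proof.** Let $|F|\le N$, and let $G$ be the graph of Example 12. Choose $\tau$ uniformly, and let $\sigma^*\in F$ attain the maximum in (2). The permutation $\sigma^*\circ\tau$ takes any given value with probability at most $N/n!$. Draw $n$ independent uniform numbers from $[0,1]$ and assign them to the vertices in the order $\sigma^*\circ\tau$. The resulting point $U$ has density at most $N$, and

$$2\rho(F)-1\le\mathbb EX_G(U).$$

Randomly permuting the coordinates within each block preserves both properties. We may therefore assume that the distribution of $U$ is invariant under such permutations.

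Let $U_{a,1},\dots,U_{a,D}$ be the coordinates of block $a$, and call $(U_{1,t},\dots,U_{m,t})$ *layer* $t$. For $0\le t<D$, let $g_{a,t}$ be the conditional density of $U_{a,t+1}$ given the first $t$ layers. By symmetry, it is also the conditional density of $U_{a,t'}$ for every $t'>t$. Put

$$k_{a,t}=\mathbb EK(g_{a,t}),\qquad k_t=\sum_ak_{a,t}.$$

The relative entropy of $U$ with respect to the uniform distribution is at most $L$. Expand it by the chain rule, one coordinate at a time and layer by layer. Further conditioning cannot decrease the expectation of $K$, so

$$\sum_{t=0}^{D-1}k_t\le L.$$

For $t\le D-2$, the difference $\Delta_{b,t}=k_{b,t+1}-k_{b,t}$ is the mutual information between $U_{b,t+2}$ and layer $t+1$, given the first $t$ layers. In particular it is nonnegative. The sequence $k_t$ is thus nonnegative and nondecreasing, and $k_{\lfloor D/2\rfloor}\le2L/D$. We can therefore fix $t<\lfloor D/2\rfloor$ with

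$$k_t\le\frac{2L}D,\qquad\sum_b\Delta_{b,t}\le\frac{6L}{D^2}. \tag{10}$$

Let $a<b$. Given the first $t$ layers, the mutual information between $U_{a,t+1}$ and $U_{b,t+2}$ is at most $\Delta_{b,t}$. The inequalities of Pinsker and Jensen give

$$\mathbb E\operatorname{sgn}(U_{b,t+2}-U_{a,t+1})\le\mathbb E\,s(g_{a,t},g_{b,t})+\sqrt{2\Delta_{b,t}}.$$

By symmetry, the left side is the expected sign of every arc from block $a$ to block $b$. Multiply by $B_{ab}$ and sum over $a<b$. Using Lemma 13, Jensen's inequality, (8) and (10), we obtain

$$\begin{aligned}W\,\mathbb EX_G(U)&\le\|B\mathbf 1\|_2\sqrt{2k_t}+\frac{\|B\|}\pi k_t+\kappa\sum_b\sqrt{2\Delta_{b,t}}\\&=O\!\left(R\sqrt{\frac L{mD}}+\frac LD+\frac{\kappa\sqrt{mL}}D\right).\end{aligned}$$

Divide by $W=\Omega(m\kappa)$. Since $m=\Theta(n^{1/3})$ and $D=\Theta(n^{2/3})$,

$$\mathbb EX_G(U)\le O\!\left(\frac{R\sqrt L}{\kappa\,n^{5/6}}+\frac L{\kappa n}+\frac{\sqrt L}{n^{5/6}}\right).$$

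As $R\le1+\sqrt L/n^{1/6}$ and $\kappa\ge1$, the first term is at most the sum of the other two. That sum is $O(\varphi(L))$. □

Theorems 10 and 14 prove (1). In particular, for every fixed $c\ge4$, the best list of at most $n^c$ permutations has ratio $1/2+\Theta(\sqrt{\ln n}/n^{5/6})$, with constants depending on $c$.
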